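# Unadjusted Parallel Sampling of Ising Models: Sharp Bias and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating many spins at once, with no accept–reject step, is a common way to speed up sampling from Boltzmann machines and other Ising models. Synchronous Gibbs sampling and the discrete unadjusted Langevin algorithm both work this way, and both are biased. Existing guarantees rely mostly on Dobrushin-type conditions and do not say how many simultaneous updates a given model tolerates. We answer this question for models whose interaction matrix $J$ has bounded operator norm, whose entropy approximately tensorizes, and whose mean local fields are bounded. If each spin is resampled with a small probability $\varepsilon$ per round, the bias is $\Theta(\varepsilon^2\|J\|_F^2)$ in relative entropy and $\Theta(\min\{1,\varepsilon\|J\|_F\})$ in total variation. The lower bounds hold for every such model, including high-temperature spin glasses. For the discrete Langevin algorithm with bounded local fields and external field $h$, the same law holds with $\|J\|_F^2+\|h\|^2$ in place of $\|J\|_F^2$. We also prove convergence in $O(\varepsilon^{-1}\log n)$ rounds on $n$ spins. For this class of models, that answers a question of Dai Pra, Scoppola and Scoppola.

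## 1 Introduction

Many tasks in machine learning require samples from a distribution on binary vectors with pairwise interactions. Examples include the training of Boltzmann machines and inference in Markov random fields. The standard tool is the *Gibbs sampler*, which changes one variable at a time and so makes poor use of parallel hardware.

The simplest remedy is to update many variables independently from the same configuration. This gives *synchronous Gibbs sampling* (Gonzalez et al., 2011), *probabilistic cellular automata* (Dai Pra et al., 2012) and *discrete Langevin* samplers (Zhang et al., 2022; Sun et al., 2023). A round costs one matrix–vector product, but the target is no longer invariant.

Dai Pra et al. (2012) studied an automaton that flips a fraction of order $\delta$ of the $n$ spins per round. Under Dobrushin's condition, they proved that its bias vanishes in total variation when $\delta^2n\to0$. A partly heuristic computation showed that $\delta\to0$ is enough for the Curie–Weiss model. They asked whether Dobrushin's condition can be weakened, and how fast the automaton converges when $1/n\ll\delta\ll1/\sqrt n$.

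Later work treated the planar model at low temperature (Procacci et al., 2016) and the limit of small step size (Zhang et al., 2022). Mixing times and Wasserstein bounds are known under contraction conditions (Fukushima-Kimura et al., 2023; Bach and Saremi, 2025). For the related asynchronous Gibbs sampler, De Sa et al. (2016) and Daskalakis et al. (2018) control marginals, Lipschitz functions and polynomials when the total influence is bounded.

Three gaps remain. These results do not cover spin glasses, whose total influence grows with $n$. They do not identify the feature of a model that sets its tolerance to simultaneous updates. Nor do they give matching lower bounds for general models.

**Contributions.** **(a)** Theorem 1 bounds the relative entropy at every round by an exponentially decaying term plus a bias that is quadratic in the step size. The only requirements on the model are an operator norm bound and approximate tensorization of entropy. **(b)** Theorem 2 shows that this bias is attained model by model, in relative entropy and in total variation. **(c)** We deduce sharp thresholds for synchronous Gibbs sampling and for the automaton of Dai Pra et al., with a convergence rate over the whole range they asked about.

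## 2 Background

**Ising models.** Let $n\ge2$, let $J$ be a symmetric $n\times n$ matrix with zero diagonal, and let $h\in\mathbb R^n$. The target is
$$\pi(x)\propto\exp\big(\tfrac12x^\top Jx+h\cdot x\big),\qquad x\in\{\pm1\}^n .$$
The *local fields* are $\theta(x)=Jx+h$. Put $\nu_u(y)=e^{uy}/(2\cosh u)$ for $y=\pm1$. The field $\theta_i(x)$ does not depend on $x_i$, and the conditional law of $x_i$ under $\pi$ is $\nu_{\theta_i(x)}$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors coordinatewise.

**Unadjusted parallel samplers.** An update rule consists of a step size $\varepsilon\in(0,\frac12]$ and two real functions $a$ and $r$. Put $g(u)=u+\varepsilon r(u)$. In one round, each spin $i$ is selected independently with probability $\varepsilon a(\theta_i)$, and the selected spins are redrawn from $\nu_{g(\theta_i)}$. Formally, for $0\le s\le\varepsilon$ let
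$$k_{s,u}(y,y')=(1-sa(u))\mathbf 1_{y'=y}+sa(u)\nu_{g(u)}(y'),\qquad K_s(x,x')=\prod_ik_{s,\theta_i(x)}(x_i,x_i').\tag{1}$$
The sampler has kernel $K=K_\varepsilon$. Under the assumptions below all its entries are positive, so it has a unique invariant law $\pi_\varepsilon$.

**Two standard rules.** *Synchronous Gibbs sampling* is the case $a=1$, $r=0$. The *discrete unadjusted Langevin algorithm* (DULA) of Zhang et al. (2022) flips each spin independently with probability
$$\frac{\delta e^{-x_i\theta_i(x)}}{1+\delta e^{-x_i\theta_i(x)}}.\tag{2}$$
For $h=0$ this is the automaton of Dai Pra et al. (2012). Supplement D puts it in the form (1), with $\varepsilon$ proportional to $\delta$ and $r\ne0$.

## 3 Bias analysis of parallel updates

Our aim is to determine the distance from $\pi_\varepsilon$ to $\pi$, and the number of rounds needed to get that close. Fix $L\ge1$ and $\rho\in(0,1]$.

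**Assumption 1.** *$\|J\|\le L$.*

Row sums of $|J|$ may be of order $\sqrt n$, as they are in the Sherrington–Kirkpatrick model.

**Assumption 2.** *For every law $\mu$ on $\{\pm1\}^n$,*
$$\rho\,\mathrm{KL}(\mu\|\pi)\le\mathcal D(\mu):=\sum_i\mathbb E_{X\sim\mu}\,\mathrm{KL}\big(\mu(\cdot\mid X_{-i})\,\big\|\,\nu_{\theta_i(X)}\big).$$

This is *approximate tensorization of entropy*, a standard route to $O(n\log n)$ mixing of the sequential Gibbs sampler. It holds with $\rho$ independent of $n$ in each of the following cases:

- under Dobrushin's condition with bounded local fields (Marton, 2019);
- on bounded-degree graphs inside the tree uniqueness region (Chen et al., 2021);
- with high probability, for the Sherrington–Kirkpatrick model at sufficiently high temperature (Anari et al., 2024).

We use these facts only in examples.

**Assumption 3.** *The functions $a$ and $r$ are $C^2$ on $\mathbb R$, with $1/L\le a\le1$ and $|a'|,|a''|,|r|,|r'|,|r''|\le L$.*

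Both functions may depend on $\varepsilon$. The last assumption is needed only for the lower bounds. Define
$$\gamma(u)=\frac{a(u)}{\cosh u},\qquad d(u)=a(u)\,\frac{\tanh g(u)-\tanh u}{\varepsilon}.$$

**Assumption 4.** *We have $|\mathbb E_\pi\theta_i|\le L$ for all $i$. On an interval containing all values of the local fields, $\log\gamma$ is $1$-Lipschitz and $d$ is nonincreasing.*

The first condition excludes frozen spins, and it is automatic when $h=0$. For $r=0$, the condition on $\gamma$ says that a spin is less likely to flip when its field supports it more strongly. The condition on $d$ is trivial when $r=0$. Synchronous Gibbs sampling satisfies both conditions on the rule.

We measure errors in relative entropy and in the total variation distance $\mathrm{TV}(\mu,\pi)=\max_E|\mu(E)-\pi(E)|$.

## 4 Main Result

The bias is governed by a single quantity.

**Definition 4.1 (Sensitivity).** *The sensitivity $S\ge0$ of a model and a rule is given by*
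$$S^2=\|J\|_F^2+\mathbb E_{X\sim\pi}\|r(\theta(X))\|^2 .$$

The first term accounts for simultaneous updates. The second measures the error in the fields in $L^2$ of the reference invariant law, as the posterior-$L_2$ pseudometric of Renaud et al. (2023) does for Langevin drifts.

**Theorem 1.** *Under Assumptions 1–3, there are $c,C>0$ depending only on $L$ such that, for $\varepsilon\le c\rho$, every initial law $\mu$ and every $k\ge0$,*
$$\mathrm{KL}(\mu K^k\|\pi)\le e^{-\rho\varepsilon k/(8L)}\,\mathrm{KL}(\mu\|\pi)+\frac{C\varepsilon^2S^2}{\rho}.$$

**Theorem 2.** *Under Assumptions 1–4, there are $\varepsilon_0,c,C>0$ depending only on $L$ and $\rho$ such that, for $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^2S^2\le\mathrm{KL}(\pi_\varepsilon\|\pi)\le C\varepsilon^2S^2,$$
$$c\min\{1,\varepsilon S\}\le\mathrm{TV}(\pi_\varepsilon,\pi)\le C\min\{1,\varepsilon S\}.$$

The proofs are in Supplements B and C.

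The square in $\varepsilon^2$ is essential. During a round, the local fields move by a vector whose squared norm is of order $\varepsilon\|J\|_F^2$. Charging this whole displacement would allow less than one update per round when $\|J\|_F^2\asymp n$. We show that most of the displacement is centered *given the current configuration*, so it enters only at second order. The rest is paid for by the entropy lost earlier in the same round.

Several ingredients come from earlier work. Differentiating the entropy inside a step follows Vempala and Wibisono (2019). Mou et al. (2022) gained one order for discretized diffusions by conditioning on the current state. The coordinatewise comparison with a product law follows Marton (1996). Lin et al. (2026) use entropy factorization to bound the bias of perturbed Gibbs updates.

The block size $n/\|J\|_F$ appears, up to logarithms, in the parallel sampler of Lee (2024), which corrects its proposals by approximate rejection sampling. Other corrected algorithms reach polylogarithmic depth under spectral conditions (Chen et al., 2025). Our results concern the uncorrected samplers, for which this scale turns out to be both sufficient and necessary.

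### 4.1 Implications and Consequences

The following corollaries are proved in Supplement D.

#### 4.1.1 Synchronous Gibbs sampling

**Corollary 2.1.** *Suppose Assumptions 1 and 2 hold and $\max_i|\mathbb E_\pi\theta_i|\le L$. For $\varepsilon\le\varepsilon_0$, synchronous Gibbs sampling satisfies*
$$\mathrm{KL}(\pi_\varepsilon\|\pi)\asymp\varepsilon^2\|J\|_F^2,\qquad \mathrm{TV}(\pi_\varepsilon,\pi)\asymp\min\{1,\varepsilon\|J\|_F\},$$
*with constants depending only on $L$ and $\rho$.*

In this range, the bias vanishes if and only if the expected number of updates per round is $o(n/\|J\|_F)$.

#### 4.1.2 Discrete Langevin algorithm

**Corollary 2.2.** *Suppose Assumption 2 holds and $\sum_j|J_{ij}|+|h_i|\le w$ for all $i$. For $\delta\le\delta_0(w,\rho)$, the invariant law $\pi^\delta$ of (2) satisfies*
$$\mathrm{KL}(\pi^\delta\|\pi)\asymp\delta^2\big(\|J\|_F^2+\|h\|^2\big),\qquad \mathrm{TV}(\pi^\delta,\pi)\asymp\min\big\{1,\delta(\|J\|_F+\|h\|)\big\},$$
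*with constants depending only on $w$ and $\rho$.*

Bounded row sums are also a standing hypothesis of Dai Pra et al. (2012). Since $\|J\|_F^2+\|h\|^2\le w^2n$, the corollary extends their sufficient condition $\delta^2n\to0$ beyond Dobrushin's regime. It also recovers their Curie–Weiss threshold, and gives the exact threshold for the models in between.

#### 4.1.3 Number of rounds

**Corollary 2.3.** *Suppose Assumptions 1–3 hold and $\|h\|_\infty\le L$. There is $c=c(L)>0$ with the following property. Let $\zeta\in(0,1)$, $\varepsilon\le c\rho$ and $\varepsilon S\le c\zeta\sqrt\rho$. From any initial law, after*
$$k\ge\frac{8L}{\rho\varepsilon}\log\frac{4Ln}{\zeta^2}$$
*rounds, the chain is within $\zeta$ of $\pi$ and within $2\zeta$ of $\pi_\varepsilon$ in total variation.*

In the setting of Corollary 2.2, the automaton therefore mixes in $O(\delta^{-1}\log n)$ rounds for all $\delta\le c(w,\rho)/\sqrt n$. This is smaller than the sequential bound $O(n\log n)$ by the full factor $\delta n$.

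## 5 Worked examples

### 5.1 Independent pairs

Split the spins into $n/2$ pairs with coupling $\beta$. Let $h=0$ and $t=\tanh\beta$. Under synchronous Gibbs sampling, the stationary correlation $m$ of a pair solves
$$m=(1-\varepsilon)^2m+2\varepsilon(1-\varepsilon)t+\varepsilon^2t^2m .$$
Hence $m=t-\frac\varepsilon2t(1-t^2)+O(\varepsilon^2)$, and $\mathrm{KL}(\pi_\varepsilon\|\pi)\sim n\varepsilon^2t^2(1-t^2)/16$ as $\varepsilon\to0$. This agrees with Corollary 2.1.

In this model, a rule that inflates the fields by a suitable factor $1+O(\varepsilon)$ has no bias at all. Some condition on $d$ is therefore needed in Theorem 2.

### 5.2 Sparse, dense and disordered models

The table applies Corollary 2.1 with $h=0$, fixed $\beta>0$ and $\varepsilon\le\varepsilon_0$. The last row holds with high probability over the disorder.

| Model | Squared Frobenius norm | Bias vanishes iff $\varepsilon n$ is |
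|---|---|---|
| Regular graph of fixed degree, coupling $\beta$ in the tree uniqueness region | $\Theta(n)$ | $o(\sqrt n)$ |
| $\Delta$-regular graph, couplings $\pm\beta/\Delta$, $\beta<1$ | $\Theta(n/\Delta)$ | $o(\sqrt{n\Delta})$ |
| Curie–Weiss, $\beta<1$ | $\Theta(1)$ | $o(n)$ |
| Sherrington–Kirkpatrick, small $\beta$ | $\Theta(n)$ | $o(\sqrt n)$ |

## 6 Conclusion

We have determined the bias of unadjusted parallel samplers up to constant factors, for each Ising model satisfying our assumptions. The Frobenius norm of the interaction sets the number of simultaneous updates a model tolerates, and the discrete Langevin rule pays in addition for the external field. Our assumptions do not cover phase coexistence, so that part of the questions of Dai Pra et al. is not addressed here. We also leave open higher-order interactions, and DULA with unbounded local fields.

# Supplementary Material

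Supplement A collects estimates under the target. Supplements B and C prove Theorems 1 and 2, and Supplement D derives the corollaries. Positive constants $c,C$ may change from line to line. They depend only on $L$ in Supplements A and B, and on $L$ and $\rho$ in Supplement C.

We use three standard facts:
$$\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f,\tag{3}$$
$$\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le\mathrm{KL}(p\|q)\le\chi^2(p\|q),\tag{4}$$
$$\mathrm{KL}(\nu_u\|\nu_v)\le\tfrac12(u-v)^2 .\tag{5}$$

## A Estimates under the target

Write $F=\|J\|_F$ and $J_i^2=\sum_jJ_{ij}^2\le L^2$. Let $\bar x=\mathbb E_\pi x$ and $\bar\theta=\mathbb E_\pi\theta$. Let $\Delta_jf(x)$ be the change in $f$ when spin $j$ is flipped, and put $\Gamma(f)=\sum_j(\Delta_jf)^2$. For a vector-valued $\Phi$, let $\nabla\Phi$ be the matrix with columns $\Delta_j\Phi$.

Define two drifts:
$$b_i(x)=a(\theta_i)(\tanh\theta_i-x_i),\qquad \tilde b_i(x)=a(\theta_i)(\tanh g(\theta_i)-x_i).$$
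Then $\tilde b=b+\varepsilon d(\theta)$ with $|d|\le|r|$, and the law $K_s(x,\cdot)$ has mean $x+s\tilde b(x)$.

### A.1 Concentration

The first part of the next lemma is the argument of Bobkov and Götze (1999). For its use in second-order concentration, see Götze et al. (2019).

**Lemma 1.** *For every $f$,*
$$\log\mathbb E_\pi e^{f-\mathbb E_\pi f}\le\log\mathbb E_\pi e^{\Gamma(f)/(4\rho)}.\tag{6}$$
*If $\|\nabla\Phi\|\le\alpha$ and $\|\nabla\Phi\|_F\le\phi$ everywhere, then $R=\|\Phi\|^2+\phi^2$ satisfies*
$$\log\mathbb E_\pi e^{tR}\le2t\,\mathbb E_\pi R\qquad\text{for }0\le t\le\rho/(4\alpha^2).\tag{7}$$

*Proof.* Let $\Psi$ be the right side of (6), and let $p_t\propto\pi e^{tf}$. The conditional fields of $p_t$ and $\pi$ at site $j$ differ by $t|\Delta_jf|/2$. Assumption 2, (5) and (3) give
$$\mathrm{KL}(p_t\|\pi)\le\frac{t^2}{8\rho}\mathbb E_{p_t}\Gamma(f)\le\frac{t^2}2\big(\mathrm{KL}(p_t\|\pi)+\Psi\big).$$
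Thus $\mathrm{KL}(p_t\|\pi)\le t^2\Psi$ for $0<t\le1$. The derivative of $t^{-1}\log\mathbb E_\pi e^{tf}$ is $t^{-2}\mathrm{KL}(p_t\|\pi)$. Integrating over $(0,1]$ proves (6).

Next, $\Delta_jR=2\Phi\cdot\Delta_j\Phi+\|\Delta_j\Phi\|^2$, so
$$\Gamma(R)\le8\alpha^2\|\Phi\|^2+2\alpha^2\phi^2\le8\alpha^2R.$$
For $t$ as in (7), we get $\Gamma(tR)/(4\rho)\le tR/2$. By (6) and Jensen's inequality, $\log\mathbb E_\pi e^{tR}\le t\mathbb E_\pi R+\frac12\log\mathbb E_\pi e^{tR}$. ∎

Applying (6) to linear functions, and expanding at $v=0$ for the variance, gives
$$\log\mathbb E_\pi e^{v\cdot(x-\bar x)}\le\|v\|^2/\rho,\qquad \mathrm{Var}_\pi\theta_i\le2J_i^2/\rho .\tag{8}$$

### A.2 Moment control

**Lemma 2.** *Everywhere on $\{\pm1\}^n$, we have $\|\nabla\tilde b\|\le C$, $\|\nabla[r(\theta)]\|\le C$ and $\|\nabla[r(\theta)]\|_F\le CF$. Moreover,*
$$\mathbb E_\pi\|J\tilde b\|^2\le CS^2,\qquad|\mathbb E_\pi b^\top Jb|\le CF^2,\qquad\big|\mathbb E_\pi[\tilde b^\top J\tilde b-b^\top Jb]\big|\le C\varepsilon S^2.$$

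*Proof.* Each of $b$, $\tilde b$ and $r(\theta)$ has coordinates $\Phi_i=B(x_i,\theta_i)$, where $B(y,u)$ and its first two derivatives in $u$ are bounded by $C$. For $i\ne j$, it follows that $|\Delta_j\Phi_i|\le C|J_{ij}|$ and
$$\big|\Delta_j\Phi_i+2\,\partial_uB(x_i,\theta_i)J_{ij}x_j\big|\le CJ_{ij}^2 .$$
Hence $\nabla\Phi$ is a sum of three matrices:

- a bounded diagonal matrix;
- $J$ multiplied on both sides by bounded diagonal matrices;
- a matrix whose absolute row and column sums are at most $CL^2$.

Each has operator norm at most $C$. For $\Phi=r(\theta)$ the diagonal vanishes, which gives the Frobenius bound.

Under $\pi$, the variable $b_j$ is centered given $x_{-j}$. Therefore $|\mathbb E_\pi[b_jf]|\le\frac12\mathbb E_\pi|\Delta_jf|$ for every $f$. In particular, $|\mathbb E_\pi b_ib_j|\le C|J_{ij}|$ for $i\ne j$. Also $\mathbb E_\pi b_j^2\le1$. This gives $|\mathbb E_\pi b^\top Jb|\le CF^2$ and
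$$\mathbb E_\pi\|Jb\|^2=\sum_{i,j}(J^2)_{ij}\,\mathbb E_\pi b_ib_j\le F^2+C\|J^2\|_FF\le CF^2 .$$
The remaining claims follow from $\|\tilde b-b\|\le\varepsilon\|r(\theta)\|$ and the Cauchy–Schwarz inequality. ∎

### A.3 Change of measure

**Lemma 3.** *For every law $\mu$, the $\mu$-expectations of $\|J\tilde b\|^2$, $\|Jb\|^2$, $\|r(\theta)\|^2$ and $\tilde b^\top J\tilde b$ are at most $C\big(S^2+\mathrm{KL}(\mu\|\pi)/\rho\big)$.*

*Proof.* Use Lemma 1 with $\Phi=(J\tilde b,r(\theta))$, $\alpha=C$ and $\phi=CF$. By Lemma 2, $\mathbb E_\pi R\le CS^2$. Inequalities (3) and (7) with $t=c\rho$ bound $\mathbb E_\mu R$ as claimed. This also covers $\|Jb\|^2$, because $\|Jb\|\le\|J\tilde b\|+L\|r(\theta)\|$.

For $Q=\tilde b^\top J\tilde b$ we have
$$\Delta_jQ=2J\tilde b\cdot\Delta_j\tilde b+\big((\nabla\tilde b)^\top J\,\nabla\tilde b\big)_{jj}.$$
So $\Gamma(Q)\le C(\|J\tilde b\|^2+F^2)\le CR$. Take $\lambda=c\rho$ with $c$ small. Then (6) and (7) give $\log\mathbb E_\pi e^{\lambda(Q-\mathbb E_\pi Q)}\le C\rho S^2$. We conclude by (3) and $|\mathbb E_\pi Q|\le CS^2$. ∎

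## B Demonstration of Theorem 1

Fix a law $\mu$, and put $\mu_s=\mu K_s$ and $H_s=\mathrm{KL}(\mu_s\|\pi)$. The function $H_s$ is continuous on $[0,\varepsilon]$. It is smooth for $s>0$, since $\mu_s$ then has full support.

Fix $s\in(0,\varepsilon]$. Draw $V\sim\mu$, and then $X\sim K_s(V,\cdot)$. Let $k^0$ and $K^0$ be the kernels (1) with $g(u)=u$. We compare the law of $V$ given $X$ with the product law $K_s^0(X,\cdot)$ through
$$I_s=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V\mid X)\,\big\|\,K_s^0(X,\cdot)\big).$$

### B.1 First decomposition

**Lemma 4.** *We can write $\theta(V)=\theta(X)+Z+W$, where*
$$\mathbb E[Z_i\mid X]=0,\qquad\mathbb E\big[Z_i^2e^{4|Z_i|}\,\big|\,X\big]\le C\varepsilon J_i^2,$$
$$\mathbb E\|W\|^2\le CI_s+C\varepsilon^2(S^2+H_s/\rho).$$

*Proof.* Let $\xi_j=\mathbf 1_{V_j\ne X_j}$ and $\mathcal G_j=\sigma(X,\xi_1,\dots,\xi_j)$. Define
$$p_j=\mathbb E[\xi_j\mid\mathcal G_{j-1}],\qquad q_j=k^0_{s,\theta_j(X)}(X_j,-X_j),\qquad\eta_j=|\sqrt{p_j}-\sqrt{q_j}|.$$
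Then $q_j\le\varepsilon$ and $-2X_jq_j=sb_j(X)$. The chain rule and (4) give $\sum_j\mathbb E\eta_j^2\le I_s$.

Set
$$M_j=-2X_j(\xi_j-p_j)\mathbf 1_{p_j\le4\varepsilon},\qquad U=V-X-M-sb(X).$$
There are two cases.

- If $p_j\le4\varepsilon$, then $U_j=-2X_j(p_j-q_j)$, so $U_j^2\le36\varepsilon\eta_j^2$.
- If $p_j>4\varepsilon$, then $U_j=-2X_j(\xi_j-q_j)$ and $p_j>4q_j$. Hence $\mathbb E[U_j^2\mid\mathcal G_{j-1}]\le4p_j\le16\eta_j^2$.

Thus $\mathbb E\|U\|^2\le36I_s$. Take $Z=JM$ and $W=JU+sJb(X)$. Lemma 3, applied to $\mu_s$, gives the bound on $W$.

The $M_j$ are martingale differences with $|M_j|\le2$ and $\mathbb E[M_j^2\mid\mathcal G_{j-1}]\le16\varepsilon$. So $\mathbb E[Z_i\mid X]=0$. Applying $e^z\le1+z+\frac12z^2e^{|z|}$ to each increment gives
$$\mathbb E[e^{\pm5Z_i}\mid X]\le\prod_j(1+C\varepsilon J_{ij}^2)\le1+C\varepsilon J_i^2,$$
where the last step uses $\varepsilon J_i^2\le L^2$. Finally, $z^2e^{4|z|}\le C(\cosh5z-1)$. ∎

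### B.2 Bound of $I_s$

**Lemma 5.** *$I_s\le H_0-H_s+C\varepsilon^2(S^2+H_0/\rho)$.*

*Proof.* By Bayes' rule,
$$I_s=H_0-H_s+\Sigma,\qquad\Sigma=\mathbb E\log\frac{\pi(V)K_s(V,X)}{\pi(X)K^0_s(X,V)} .$$
The kernel $k^0_{s,u}$ is reversible for $\nu_u$, and $\log\pi$ is quadratic. Therefore
$$K_s^0(X,V)=e^{\theta(X)\cdot(V-X)}\prod_ik^0_{s,\theta_i(X)}(V_i,X_i),$$
$$\log\frac{\pi(V)}{\pi(X)}=\theta(X)\cdot(V-X)+\tfrac12(V-X)^\top J(V-X).$$
The linear terms cancel in $\Sigma$. Given $V$, the coordinates of $X$ are independent. Since $J_{ii}=0$, the spin $X_i$ is then also independent of $\theta_i(X)$. It follows that
$$\Sigma=\frac{s^2}2\,\mathbb E\big[\tilde b(V)^\top J\tilde b(V)\big]+\sum_i\mathbb E\,\mathrm{KL}\big(k_{s,\theta_i(V)}(V_i,\cdot)\,\big\|\,k^0_{s,\theta_i(X)}(V_i,\cdot)\big).\tag{9}$$

Revealing whether a spin was selected can only increase relative entropy. So, by (4), (5) and Assumption 3,
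$$\begin{aligned}\mathrm{KL}\big(k_{s,u}(y,\cdot)\,\|\,k^0_{s,v}(y,\cdot)\big)&\le\frac{s(a(u)-a(v))^2}{a(v)(1-sa(v))}+\frac s2(g(u)-v)^2\\&\le C\varepsilon\big((u-v)^2+\varepsilon^2r(u)^2\big).\end{aligned}$$
Conditional independence also gives
$$\mathbb E\big[\|\theta(X)-\theta(V)\|^2\,\big|\,V\big]\le\varepsilon^2\|J\tilde b(V)\|^2+4\varepsilon F^2 .$$
Insert these two bounds in (9) and apply Lemma 3 to $\mu$. ∎

### B.3 Control of $\partial_sH_s$

**Lemma 6.** *We have*
$$\partial_sH_s\le-\frac{\mathcal D(\mu_s)}{2L}+C\Big(\varepsilon^2F^2+\mathbb E\|W\|^2+\varepsilon^2\,\mathbb E\|r(\theta(V))\|^2\Big).$$

*Proof.* Let $A(u)=a(u)/(1-sa(u))$. Then $1/L\le A\le2$ and $|A'|,|A''|\le C$. Moreover,
$$\partial_sk_{s,u}(y,\cdot)=A(u)\big(\nu_{g(u)}-k_{s,u}(y,\cdot)\big).$$
Let $\ell_i(y)=\log\big(\mu_s(y\mid X_{-i})/\nu_{\theta_i(X)}(y)\big)$. As a function of spin $i$, it differs from $\log(\mu_s/\pi)$ by a term depending only on $X_{-i}$. Differentiating the product in (1) therefore gives
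$$\partial_sH_s=\sum_i(T_i^+-T_i^-),$$
where, writing $\nu(f)$ for the mean of $f$ under $\nu$,
$$T_i^+=\mathbb E\big[A(\theta_i(V))\,\nu_{g(\theta_i(V))}(\ell_i)\big],\qquad T_i^-=\mathbb E\big[A(\theta_i(V))\,\ell_i(X_i)\big].$$

Fix $i$ and abbreviate
$$u=\theta_i(X),\qquad p=\mu_s(\cdot\mid X_{-i}),\qquad q=\nu_u,\qquad D_i=\mathrm{KL}(p\|q).$$
These are all functions of $X_{-i}$. Also put $\omega_i=\varepsilon J_i^2+\mathbb E[W_i^2\mid X]^{1/2}$.

**Upper bound on $T_i^+$.** Define
$$\psi=\sqrt{p/q}-1,\qquad\Lambda_z=\nu_{u+z}/\nu_u-1,\qquad W_i'=W_i+\varepsilon r(\theta_i(V)).$$
Then $q(\psi)\le0$, and $q(|\psi|)\le\sqrt{D_i}$ by (4). Also $g(\theta_i(V))=u+Z_i+W_i'$. Apply (3) to $\ell_i/2$ with reference law $\nu_{u+Z_i}$. With (5) and $\log z\le z-1$, this gives
$$\nu_{g(\theta_i(V))}(\ell_i)\le(W_i')^2+2\nu_{u+Z_i}(\psi)\le(W_i')^2+2q(\Lambda_{Z_i}\psi).$$

The first two derivatives of $z\mapsto\log\nu_{u+z}(y)$ are bounded by $2$ and $1$. Hence
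$$|\Lambda_z(y)|\le2|z|e^{2|z|},\qquad|\Lambda_z(y)-(y-\tanh u)z|\le Cz^2e^{2|z|}.$$
By Lemma 4, both $|\mathbb E[\Lambda_{Z_i}(y)\mid X]|$ and $\mathbb E[\Lambda_{Z_i}(y)^2\mid X]$ are at most $C\varepsilon J_i^2$. Since $|A(\theta_i(V))-A(u)|\le C(|Z_i|+|W_i|)$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[A(\theta_i(V))\Lambda_{Z_i}(y)\mid X]\big|\le C\omega_i\qquad(y=\pm1).$$
Consequently,
$$T_i^+\le2\,\mathbb E(W_i')^2+C\,\mathbb E\big[\omega_i\sqrt{D_i}\big].\tag{10}$$

**Lower bound on $T_i^-$.** Let $\bar A=\mathbb E[A(\theta_i(V))\mid X]$. Taylor's formula and Lemma 4 give $|\bar A-A(u)|\le C\omega_i$.

Condition on $X_{-i}$ and regard $\bar A$ as a function of $y=X_i$. Put $\varphi=p\ell_i-p+q\ge0$, so that $\sum_y\varphi(y)=D_i$. At each $y$,
$$\bar Ap\ell_i-A(u)(p-q)=A(u)\varphi+(\bar A-A(u))p\ell_i=\bar A\varphi+(\bar A-A(u))(p-q).$$
If $p\le q$ at $y$, then $p\ell_i^2\le2\varphi$, and we use the first form. If $p>q$, then $(p-q)^2\le2p\varphi$, and we use the second. In both cases the expression is at least
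$$\varphi/L-|\bar A-A(u)|\sqrt{2p\varphi}.$$
The terms $A(u)(p-q)$ sum to zero over $y$. Summing, taking expectations and using Cauchy–Schwarz gives
$$T_i^-\ge\frac{\mathbb ED_i}{L}-C\sqrt{\mathbb ED_i\;\mathbb E\omega_i^2}.\tag{11}$$

By (10), (11) and Young's inequality,
$$T_i^+-T_i^-\le-\frac{\mathbb ED_i}{2L}+C\,\mathbb E\omega_i^2+2\,\mathbb E(W_i')^2.$$
Sum over $i$, using $\sum_i\mathbb ED_i=\mathcal D(\mu_s)$ and $\sum_iJ_i^4\le L^2F^2$. ∎

### B.4 Contraction over one round

Lemmas 3–6 and Assumption 2 give constants $C_1,C_2$ such that
$$\partial_sH_s\le-\frac\rho{2L}H_s+C_1(H_0-H_s)+C_2\varepsilon^2\Big(S^2+\frac{H_0+H_s}\rho\Big).$$
Put $\kappa=C_1+3\rho/(8L)$. Choose $c$ so that $\varepsilon\le c\rho$ implies both $C_2\varepsilon^2/\rho\le\rho/(8L)$ and $\kappa\varepsilon\le1$. Then
$$\partial_sH_s\le-\kappa(H_s-H_0)-\frac\rho{4L}H_0+C_2\varepsilon^2S^2 .$$
Integrating this linear inequality gives
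$$H_\varepsilon-H_0\le\frac{1-e^{-\kappa\varepsilon}}\kappa\Big(C_2\varepsilon^2S^2-\frac\rho{4L}H_0\Big).$$
The prefactor lies in $[\varepsilon/2,\varepsilon]$. So, for every $\mu$,
$$\mathrm{KL}(\mu K\|\pi)\le\Big(1-\frac{\rho\varepsilon}{8L}\Big)\mathrm{KL}(\mu\|\pi)+C_2\varepsilon^3S^2 .$$
Iterating proves Theorem 1. ∎

## C Demonstration of Theorem 2

For the upper bounds, take $\mu=\pi_\varepsilon$ in Theorem 1, let $k\to\infty$, and apply Pinsker's inequality. For the lower bounds we may assume $S>0$. We construct a statistic whose mean moves by order $\varepsilon S^2$, while its fluctuations under $\pi$ are at most of order $S$.

### C.1 Sign of the pair correlations

**Lemma 7.** *$\mathbb E_\pi b^\top Jb\le-cF^2$.*

*Proof.* Note that $b_i=-x_i\gamma(\theta_i)e^{-x_i\theta_i}$. Fix $i\ne j$, put $t=J_{ij}$, and condition on the other spins. Then $\theta_i=u_i+tx_j$ and $\theta_j=u_j+tx_i$, with $u_i$ and $u_j$ fixed. The pair has conditional law $\mathcal Z^{-1}e^{u_ix_i+u_jx_j+tx_ix_j}$.

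Write $\gamma(u_i\pm t)=P_i(1\pm o_i)$ with $P_i>0$, and likewise for $j$. Assumption 4 gives $|o_i|,|o_j|\le\tanh|t|$. The conditional mean of $b_ib_j$ is
$$\frac1{\mathcal Z}\sum_{x_i,x_j}x_ix_j\,\gamma(u_i+tx_j)\,\gamma(u_j+tx_i)\,e^{-tx_ix_j}=\frac{4P_iP_j}{\mathcal Z}\big(o_io_j\cosh t-\sinh t\big).$$
Multiplied by $t$, this is at most
$$-\frac{4P_iP_j}{\mathcal Z}\,|t|\sinh|t|\,(1-\tanh|t|)\le0 .$$
By Assumption 4 and (8), $\mathbb E_\pi u_i^2$ and $\mathbb E_\pi u_j^2$ are at most $C$. So $|u_i|,|u_j|\le C$ with probability at least $1/2$. On that event the last display is at most $-ct^2$, because $|t|\le L$ and $a\ge1/L$. Sum over $i\ne j$. ∎

### C.2 Shift of the mean

Let $\bar d=\mathbb E_\pi d(\theta)$, and define
$$f(x)=\tfrac12(x-\bar x)^\top J(x-\bar x)-\bar d\cdot x,\qquad G=\tilde b\cdot(\theta-\bar\theta-\bar d)+\tfrac\varepsilon2\,\tilde b^\top J\tilde b .$$
The function $f$ is affine in each coordinate, and $K(x,\cdot)$ is a product law. Hence
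$$Kf(x)=f\big(x+\varepsilon\tilde b(x)\big)=f(x)+\varepsilon G(x).$$
By invariance, $\mathbb E_{\pi_\varepsilon}G=0$.

Under $\pi$, the variable $b_i$ is centered given $x_{-i}$, and $\theta_i$ is a function of $x_{-i}$. Therefore
$$\varepsilon^{-1}\mathbb E_\pi G=\sum_i\mathrm{Cov}_\pi(d(\theta_i),\theta_i)-\|\bar d\|^2+\tfrac12\mathbb E_\pi\tilde b^\top J\tilde b .$$
The covariances are nonpositive, since $d$ is nonincreasing. By Lemmas 2 and 7,
$$\varepsilon^{-1}\mathbb E_\pi G\le-\|\bar d\|^2-cF^2+C\varepsilon S^2 .$$

To compare the right side with $S^2$, write
$$d(u)=a(u)r(u)\int_0^1\operatorname{sech}^2\big(u+t\varepsilon r(u)\big)\,\mathrm dt .$$
Thus $d$ is $C$-Lipschitz, and $|r(u)|\le C|d(u)|$ for $|u|\le L$. By (8), $\mathbb E_\pi\|\theta-\bar\theta\|^2\le CF^2$. It follows that
$$S^2\le C\big(F^2+\|r(\bar\theta)\|^2\big)\le C\big(F^2+\|d(\bar\theta)\|^2\big)\le C\big(F^2+\|\bar d\|^2\big).$$
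Put $\bar G=G-\mathbb E_\pi G$. If $\varepsilon_0$ is small, there is $c_1>0$ such that
$$\mathbb E_\pi\bar G=0,\qquad\mathbb E_{\pi_\varepsilon}\bar G\ge c_1\varepsilon S^2 .\tag{12}$$

### C.3 Control of the fluctuations

Let $v=x-\bar x+\frac\varepsilon2\tilde b$. Then $G=\tilde b\cdot(Jv-\bar d)$ and $\|\nabla v\|\le C$. We have
$$\Delta_jG=\Delta_j\tilde b\cdot(Jv-\bar d)+J\tilde b\cdot\Delta_jv+\big((\nabla\tilde b)^\top J\,\nabla v\big)_{jj}.$$
Use Lemma 1 with $\Phi=(Jv-\bar d,\,J\tilde b)$ and $\phi=CF$. Since $\|J\|\le\min\{L,S\}$, we may take $\alpha=C\min\{1,S\}$.

The last display gives $\Gamma(G)\le CR$. Lemma 2, (8) and $\|\bar d\|\le S$ give $\mathbb E_\pi R\le CS^2$. By (6) and (7), there are constants $c_3,C_3$ such that
$$\log\mathbb E_\pi e^{\lambda\bar G}\le C_3\lambda^2S^2\qquad\text{for }|\lambda|\le c_3\max\{1,1/S\}.\tag{13}$$

### C.4 Demonstration of the relative entropy bound

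Take $\lambda=c_1\varepsilon/(2C_3)$, which is allowed in (13) when $\varepsilon_0$ is small. By (3), (12) and (13),
$$\mathrm{KL}(\pi_\varepsilon\|\pi)\ge\lambda c_1\varepsilon S^2-C_3\lambda^2S^2=\frac{c_1^2}{4C_3}\,\varepsilon^2S^2 .$$

### C.5 Demonstration of the total variation bound

We show that half of the shift (12) survives truncation. The upper bound gives $\mathrm{KL}(\pi_\varepsilon\|\pi)\le C_4\varepsilon^2S^2$. For a constant $m$ to be chosen, set
$$\lambda=\frac{4C_4\varepsilon}{c_1},\qquad\lambda_1=\max\Big\{2\lambda,\frac{c_3}S\Big\},\qquad T=C_3\lambda_1S^2+\frac m{\lambda_1}.$$
When $\varepsilon_0$ is small, $\pm\lambda_1$ is allowed in (13).

Let $G_T$ be $\bar G$ clipped to $[-T,T]$, and let $Y=\bar G-G_T$. For $y\ge0$ we have $y^2\le8\lambda_1^{-2}e^{\lambda_1y/2}$. Hence
$$\mathbb E_\pi\big[Y^2e^{\lambda|Y|}\big]\le\frac8{\lambda_1^2}\,\mathbb E_\pi e^{\lambda_1(|\bar G|-T)}\le\frac{16S^2}{c_3^2}e^{-m}.$$
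Also $\log\mathbb E_\pi e^{\lambda Y}\le\lambda\mathbb E_\pi Y+\frac{\lambda^2}2\mathbb E_\pi[Y^2e^{\lambda|Y|}]$. So (3) gives
$$\mathbb E_{\pi_\varepsilon}Y-\mathbb E_\pi Y\le\frac{C_4\varepsilon^2S^2}\lambda+\frac{8\lambda S^2}{c_3^2}e^{-m}\le\frac{c_1}2\varepsilon S^2,$$
provided $m$ is large enough in terms of $L$ and $\rho$. With (12), we obtain
$$2T\,\mathrm{TV}(\pi_\varepsilon,\pi)\ge\mathbb E_{\pi_\varepsilon}G_T-\mathbb E_\pi G_T\ge\frac{c_1}2\varepsilon S^2 .$$
Since $T\le C(\varepsilon S^2+S)$, we get $\mathrm{TV}(\pi_\varepsilon,\pi)\ge c\,\varepsilon S/(1+\varepsilon S)$. This completes the proof of Theorem 2. ∎

## D Corollary demonstrations

### D.1 Demonstration of Corollary 2.1

For $a=1$ and $r=0$, we have $\log\gamma=-\log\cosh$, $d=0$ and $S=F$. Assumptions 3 and 4 hold, and Theorem 2 applies. ∎

### D.2 Demonstration of Corollary 2.2

Here constants depend on $w$ and $\rho$. We have $\|J\|\le w$ and $|\theta_i|\le w$. Put $N(u)=1+2\delta\cosh u+\delta^2$. In a field $u$, the two flip probabilities in (2) are $\delta(e^{\pm u}+\delta)/N(u)$. So (2) has the form (1) with $\varepsilon=4\delta\cosh(w+1)$ and
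$$a(u)=\frac{2\delta(\cosh u+\delta)}{\varepsilon N(u)},\qquad r(u)=-\frac1{2\varepsilon}\log\frac{1+\delta e^u}{1+\delta e^{-u}} .$$
On $[-w-1,w+1]$ these functions obey the bounds of Assumption 3 for some $L=L(w)$, uniformly in small $\delta$. Compose them with a smooth map $\mathbb R\to[-w-1,w+1]$ that has bounded derivatives and is the identity on $[-w,w]$. This gives Assumption 3 on $\mathbb R$ and leaves the chain unchanged.

On $[-w,w]$,
$$\gamma(u)=\frac{2\delta}\varepsilon\cdot\frac{1+\delta\operatorname{sech}u}{N(u)},\qquad d(u)=-\frac{2\delta^2}{\varepsilon^2}\cdot\frac{\tanh u}{N(u)} .$$
As $\delta\to0$, we have $(\log\gamma)'\to0$ and $(\tanh/N)'\to\operatorname{sech}^2$, uniformly on this interval. Assumption 4 therefore holds for small $\delta$.

Since $r(0)=0$ and $-r'\asymp1$ on $[-w,w]$, we have $S^2\asymp F^2+\mathbb E_\pi\|\theta\|^2$. It remains to compare this with $F^2+\|h\|^2$.

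In one direction, $h=\bar\theta-J\,\mathbb E_\pi\tanh\theta$, so $\|h\|^2\le C\,\mathbb E_\pi\|\theta\|^2$.

In the other, let $\check\pi(x)=\pi(-x)$. This law has mean $-\bar x$, and $\mathrm{KL}(\check\pi\|\pi)=2h\cdot\bar x$. Applying (3) and (8) with $v=-\rho\bar x$ gives
$$2\rho\|\bar x\|^2\le2h\cdot\bar x+\rho\|\bar x\|^2 .$$
Hence $\|\bar x\|\le2\|h\|/\rho$, and
$$\mathbb E_\pi\|\theta\|^2\le\frac{2F^2}\rho+\|J\bar x+h\|^2\le C(F^2+\|h\|^2).$$
Thus $S^2\asymp F^2+\|h\|^2$, and Theorem 2 applies. ∎

### D.3 Demonstration of Corollary 2.3

The oscillation of $\log\pi$ is at most $3Ln$. So $\mathrm{KL}(\mu\|\pi)\le n\log2+3Ln\le4Ln$ for every $\mu$. Under the stated conditions, each of the two terms in Theorem 1 is at most $\zeta^2$. Pinsker's inequality gives $\mathrm{TV}(\mu K^k,\pi)\le\zeta$. Taking $\mu=\pi_\varepsilon$ gives $\mathrm{TV}(\pi_\varepsilon,\pi)\le\zeta$, and the triangle inequality gives the second claim. ∎
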